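\documentclass{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname*{osc}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\vare}{\varepsilon}
\newcommand{\vt}{\vartheta}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofstart}{\noindent\textbf{Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
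\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example}

\begin{document}

\begin{center}
{\bfseries\Large Rate of convergence of random step processes to
nondegenerate diffusions with non-Lipschitz coefficients}\\[5mm]
{\sl Claude. Autonomous unpublished manuscript.}
\end{center}

\begin{abstract}
First, a random step process with arbitrary dependence structure is coupled with a multidimensional diffusion process whose coefficients are bounded, uniformly elliptic and H\"older continuous of order $\alpha\in(0,1)$ in space and $\alpha/2$ in time. If the accumulated conditional means and variances are correct up to $\vare$ and $\vare^2$, and the steps are at most $\vare$, then the mean uniform distance of the paths is at most $\vare^\alpha$ times a logarithmic factor. The exponent is optimal in dimensions $d\geq2$. No strong solution is needed.

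Next, H\"older continuity is replaced by an arbitrary concave modulus of continuity $m$. For bounded Lipschitz functionals of the path, the error is then at most of order $\delta\log^3(1/\delta)$, where $\delta=m(\vare^{1/1000})$. For moduli of logarithmic type and $d\geq2$, this is optimal apart from the factor $\log^3(1/\delta)$.
\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how fast random step processes approach a diffusion process whose coefficients are not Lipschitz continuous. Isp\'any and Pap \cite[Theorem 2.1]{IP} proved that weak convergence holds if big steps are rare, and the accumulated conditional means and variances of the truncated steps are uniformly close to the integrals of the coefficients along the path. Their theorem requires no dependence structure, and of the limiting equation it requires only continuous coefficients and weak uniqueness. Like the underlying result of Jacod and Shiryaev \cite[Theorem IX.3.39]{JSH}, and like the Markov chain theorem of Stroock and Varadhan \cite[Chapter 11]{SV}, it rests on compactness and gives no rate.

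We obtain rates on path space, in every dimension, for bounded, uniformly continuous and uniformly elliptic coefficients. Suppose that the errors in the means and variances are $\vare$ and $\vare^2$, and the steps are at most $\vare$. For coefficients which are H\"older of order $\alpha\in(0,1)$ in space and $\alpha/2$ in time, the paths can be coupled within $\vare^\alpha$, up to logarithms (see Theorem \ref{Holder}). In particular, the Euler scheme with $n$ Gaussian or bounded steps converges in the Wasserstein distance of the supremum norm at the rate $n^{-\alpha/2}$, up to logarithms (see Corollary \ref{Chains}). The exponent cannot be improved for $d\geq2$ (see Example \ref{Sharp}).

Several earlier results are related to this. Koml\'os, Major and Tusn\'ady \cite{KMT} found the optimal coupling of a random walk with a Wiener process; see Zaitsev \cite{Z} for vectors and Berkes, Liu and Wu \cite{BLW} for stationary sequences. For the Euler scheme with H\"older coefficients, Mikulevi\v{c}ius and Platen \cite{MP} obtained the order $n^{-\alpha/2}$ for smooth functions of the value at a single time, and Konakov and Menozzi \cite{KM} treated densities. Gy\"ongy and R\'asonyi \cite{GR} obtained the strong order $n^{-(\alpha-1/2)}$ at a fixed time, for $d=1$ and $\alpha>1/2$. Their approach relies on pathwise uniqueness, which can fail for $\alpha<1/2$ even in the elliptic one-dimensional case (see Barlow \cite{BA}). The pathwise Wasserstein bounds of Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK} concern $d=1$ and smooth coefficients. Those of Ankirchner, Kruse and Urusov \cite{AKU} allow irregular coefficients, but concern $d=1$ and specially designed chains, and have orders below $1/4$. Konakov, Kucher and Mammen \cite{KKM} couple Markov chains and diffusions through total variation estimates on a grid. We know of no earlier result giving the order $n^{-\alpha/2}$ on path space for H\"older diffusion coefficients.

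We also treat an arbitrary modulus of continuity, by a different method and for bounded Lipschitz functionals (see Theorem \ref{Cont}). This yields a quantitative form of the uniqueness theorem of Stroock and Varadhan. For bounded, uniformly continuous and uniformly elliptic coefficients, an adapted perturbation of size $\delta$ changes the expectation of such a functional by $O(\delta\log^3(1/\delta))$ (see Corollary \ref{Stab}). Degenerate limits are not covered, and Theorem \ref{Holder} is false for them (see Example \ref{Degen}). The logarithmic powers have not been optimized.

The proof of Theorem \ref{Holder} uses Lindeberg's replacement method with a reserve of Gaussian variance, an idea found in Bolthausen \cite{BO}. After each replacement we couple the whole future path, by successive bisection as in \cite{KMT}, using transport along a flow as in Dacorogna and Moser \cite{DM}. The key fact is that diffusion bridges depend in a Lipschitz way on their endpoints, although the transition density need not be Lipschitz in its terminal point. The proof of Theorem \ref{Cont} rests on a Caccioppoli type inequality along It\^o processes, and on Krylov's technique \cite{KR} of smoothing value functions.

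\section{Rate of convergence of step processes to diffusion processes}

Consider the stochastic differential equation
\begin{equation}\label{SDE}
 \dd\,\cU_t=\beta(t,\cU_t)\,\dd t+\gamma(t,\cU_t)\,\dd\cW_t,\qquad t\in\RR_+,
\end{equation}
in $\RR^d$. Put $a:=\gamma\gamma^\top$ and $\cL:=\beta\cdot\nabla+\frac12\tr(aD^2)$. Euclidean and operator norms are denoted by $|\cdot|$. Let $m:\RR_+\to\RR_+$ be continuous, concave and nondecreasing with $m(0)=0<m(1)$, and let $\kappa\geq2$. We assume throughout that
\begin{equation}\label{A}
 \begin{gathered}
  |\beta|\leq\kappa,\qquad \kappa^{-1}I\leq a\leq\kappa I,\\
  |\beta(t,x)-\beta(s,y)|+|a(t,x)-a(s,y)|\leq\kappa\,m\big(|x-y|+|t-s|^{1/2}\big).
 \end{gathered}
\end{equation}
Then \eqref{SDE} has a unique weak solution from every initial time and law (see \cite[Chapter 7]{SV}). Its transition operators are denoted by $P_{s,t}$. The positive constants $c,C$ may change from line to line, and depend only on $d,\kappa,m$ unless stated otherwise. We write $\|z\|:=\sup_{t\in[0,1]}|z_t|$.

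Let $(U_k)_{0\leq k\leq n}$ be random vectors in $\RR^d$ adapted to a filtration $(\cF^n_k)$, and let
\[
 \cU^n_t:=\sum_{k=0}^{\nt}U_k,\qquad t\in[0,1].
\]
Let $\vare,\delta\in(0,1/2]$. Let $\beta^n$ and $a^n$ be processes which are progressively measurable for $(\cF^n_{\nt})$, with $a^n$ symmetric, such that
\[
 |\beta^n_s-\beta(s,\cU^n_s)|+|a^n_s-a(s,\cU^n_s)|\leq\kappa\delta,\qquad s\in[0,1].
\]
(The conditions of \cite{IP} correspond to a vanishing left-hand side.) Put $h_\vare(x):=x\mathbf 1_{\{|x|\leq\vare\}}$, and denote by $\Omega_\vare$ the event on which
\begin{enumerate}
 \item[(i)] $\sup\limits_{t\in[0,1]}\Big|\sum\limits_{k=1}^{\nt}\EE(h_\vare(U_k)\mid\cF^n_{k-1})-\int_0^t\beta^n_s\,\dd s\Big|\leq\kappa\vare$,
 \item[(ii)] $\sup\limits_{t\in[0,1]}\Big|\int_0^ta^n_s\,\dd s-\sum\limits_{k=1}^{\nt}\Var(h_\vare(U_k)\mid\cF^n_{k-1})\Big|\leq\kappa\vare^2$,
 \item[(iii)] $\max\limits_{1\leq k\leq n}|U_k|\leq\vare$.
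\end{enumerate}

\begin{Thm}\label{Holder}
Assume \eqref{A} with $m(r)=r^\alpha$, where $\alpha\in(0,1)$. Let $\delta=\vare^\alpha$ and $K_\alpha:=33+60/\alpha$. Then, on an extension of the probability space, there is a process $\cU$ having the law of a solution of \eqref{SDE}, with $\cU_0=U_0$, such that
\begin{gather*}
 \PP\big(\|\cU^n-\cU\|>C\vare^\alpha\log^3(1/\vare)\big)\leq\PP(\Omega_\vare^c)+C\vare^\alpha\log^{K_\alpha}(1/\vare),\\
 \EE\big(\|\cU^n-\cU\|\mathbf 1_{\Omega_\vare}\big)\leq C\vare^\alpha\log^{K_\alpha+2}(1/\vare).
\end{gather*}
\end{Thm}

By a \emph{test functional} we mean a Borel function $F$ on the Skorokhod space over $[0,1]$ with $|F|\leq1$ and $|F(z)-F(z')|\leq\|z-z'\|$.

\begin{Thm}\label{Cont}
Assume \eqref{A} and $\delta\geq m(\vare^\theta)$, where $\theta:=1/1000$. Let $\cU$ be a solution of \eqref{SDE} with the same initial law as $\cU^n$. Then, for every test functional $F$,
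\[
 |\EE F(\cU^n)-\EE F(\cU)|\leq2\PP(\Omega_\vare^c)+C\delta\log^3(1/\delta).
\]
\end{Thm}

Both theorems will be derived from statements about semimartingales. A c\`adl\`ag process $Z_t=Z_0+\int_0^tb_s\,\dd s+M_t$, $t\in[0,1]$, adapted to a filtration $(\cF_t)$, is called an \emph{$(\vare,\delta)$-solution} if $M$ is a martingale with $M_0=0$ and jumps at most $\kappa\vare$, and if
\[
 \langle M\rangle_t=\int_0^tv_s\,\dd s-Q_t,\qquad |Q_t|\leq\kappa\vare^2,\qquad
 |b_t-\beta(t,Z_t)|+|v_t-a(t,Z_t)|\leq\kappa\delta,
\]
with progressively measurable $b$ and symmetric $v$. Solutions of \eqref{SDE} have this property. Bernstein's inequality for martingales with bounded jumps gives, for $s<t$ and $x>0$,
\begin{equation}\label{Bern}
 \PP\Big(\sup_{u\in[s,t]}|Z_u-Z_s|>x\,\Big|\,\cF_s\Big)\leq C\exp\Big(-c\min\Big\{\frac{x^2}{t-s+\vare^2},\frac x\vare\Big\}\Big).
\end{equation}

\noindent\textbf{Proof of Theorems \ref{Holder} and \ref{Cont}.}
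Let $e_t$ and $Q_t$ be the differences inside the norms in (i) and (ii). On $[k/n,(k+1)/n]$ both are $\cF^n_k$-measurable. Let $\sigma$ be the first time $k/n<1$ such that either one of the two bounds fails on this interval, or $k\geq1$ and $|U_k|>\vare$. Put $\sigma:=1$ if there is no such time. This is a stopping time. For $t\leq\sigma$, let
\[
 Z_t:=U_0+\int_0^t\beta^n_s\,\dd s+\sum_{k=1}^{\nt}\big(h_\vare(U_k)-\EE(h_\vare(U_k)\mid\cF^n_{k-1})\big).
\]
After $\sigma$, continue $Z$ as a solution of \eqref{SDE} and keep $Q$ constant.

For $t<\sigma$ we have $|\cU^n_t-Z_t|=|e_t|\leq\kappa\vare$. Since $m(\kappa\vare)\leq\kappa m(\vare)\leq\kappa\delta$, the process $Z$ is an $(\vare,\delta)$-solution with $2\kappa^2$ in place of $\kappa$. On $\Omega_\vare$ we have $\sigma=1$ and $\|\cU^n-Z\|\leq\kappa\vare\leq C\delta$. The theorems now follow from Propositions \ref{ProH} and \ref{ProC}, respectively.
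\proofend

\begin{Cor}\label{Chains}
Assume \eqref{A} with $m(r)=r^\alpha$, where $\alpha\in(0,1)$. Let $n\geq2$, and suppose that for $1\leq k\leq n$ and $t=(k-1)/n$,
\[
 |n\EE(U_k\mid\cF^n_{k-1})-\beta(t,\cU^n_t)|+|n\Var(U_k\mid\cF^n_{k-1})-a(t,\cU^n_t)|\leq\kappa n^{-\alpha/2}.
\]
\begin{enumerate}
 \item[\textup{(a)}] If $\EE(e^{\sqrt n|U_k|/\kappa}\mid\cF^n_{k-1})\leq\kappa$ for all $k\geq1$, then there is a coupling with $\EE\|\cU^n-\cU\|\leq Cn^{-\alpha/2}\log^{K_\alpha+4}n$.
 \item[\textup{(b)}] If $\EE(|\sqrt n\,U_k|^q\mid\cF^n_{k-1})\leq\kappa$ for all $k\geq1$ and some $q>2$, then the Prokhorov distance of $\cU^n$ and $\cU$ for the supremum norm is at most $Cn^{-\frac{\alpha(q-2)}{2(q+\alpha)}}\log^{K_\alpha}n$, where $C$ also depends on $q$.
\end{enumerate}
\end{Cor}

\proofstart
We may assume that $n$ is large. On $[(k-1)/n,k/n)$, let $\beta^n$ and $a^n$ be $n$ times the conditional mean and variance of $U_k$. Without truncation, the differences in (i) and (ii) are $O(1/n)$.

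In case (a), take $\vare:=n^{-1/2}\log^2n$. The truncation errors and $\PP(\Omega_\vare^c)$ are then smaller than any power of $1/n$. The variables $\|\cU^n-U_0\|$ and $\|\cU-U_0\|$ are bounded in $L^2$, so the Cauchy--Schwarz inequality disposes of $\Omega_\vare^c$.

In case (b), define $\vare$ by $\vare^{q+\alpha}=n^{1-q/2}$, so that $\vare\geq n^{-1/2}$. Truncation changes the sums in (i) and (ii) by $O(\vare^{1+\alpha})$ and $O(\vare^{2+\alpha})$, and (iii) fails with probability at most $\kappa\vare^\alpha$. In both cases, Theorem \ref{Holder} applies.
\proofend

\begin{Cor}\label{Stab}
Assume \eqref{A}, and let $\delta\in(0,1/2]$. Let $Z$ be an It\^o process whose drift $b$ and covariance rate $v$ satisfy $|b_t-\beta(t,Z_t)|+|v_t-a(t,Z_t)|\leq\delta$. Let $\cU$ solve \eqref{SDE} with the same initial law. Then $|\EE F(Z)-\EE F(\cU)|\leq C\delta\log^3(1/\delta)$ for every test functional $F$.
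\end{Cor}

\proofstart
The process $Z$ is an $(\vare,\delta)$-solution for every $\vare$, hence Proposition \ref{ProC} applies.
\proofend

\begin{Ex}\label{Sharp}
Suppose $m(r)/r\to\infty$ as $r\downarrow0$. We give a time homogeneous example in which the error is at least $c\,m(\vare)$ along a sequence $\vare\to0$. Let $d=2$; further Brownian coordinates may be added. Let $\beta=0$ and $a(x)=\operatorname{diag}(1,g(x_1))$, where
\[
 g(x):=1+\sum_{i\geq1}m(\vare_i)\cos(2\pi x/\vare_i).
\]
The $\vare_i$ are powers of $1/2$ with $m(\vare_1)\leq1/4$. They decrease so fast that $m(\vare_i)$ is at least halved, and $m(\vare_i)/\vare_i$ at least doubled, at each step. Splitting the series at $\vare_i\approx|x-y|$ shows that \eqref{A} holds with a suitable $\kappa$.

Take $n=\vare_j^{-2}$, and let $\cU^n$ be the Euler scheme from $0$ driven by independent random signs. With $\beta^n=0$, $a^n_s=a(\cU^n_s)$ and $\vare=2\vare_j$, the event $\Omega_\vare$ is certain. Let $F(z)$ be the cosine of the second coordinate of $z_1$. Let $g_j$ be $g$ without the terms $i\geq j$, and put
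\[
 E_j:=\EE\exp\Big(-\frac12\int_0^1g_j(W_t)\,\dd t\Big)\geq e^{-1},\qquad \mu_j:=\sum_{i\geq j}m(\vare_i),
\]
where $W$ is a one-dimensional Wiener process.

The first coordinate of $\cU^n$ stays in $\vare_j\ZZ$, where $g=g_j+\mu_j$. Conditioning on this coordinate, and using Taylor's formula in the Feynman--Kac equation for the smooth function $g_j$, we get $\EE F(\cU^n)=e^{-\mu_j/2}E_j+O(C_j\vare_j^2)$. Here $C_j$ depends only on $\vare_1,\dots,\vare_{j-1}$, so we can arrange that $C_j\vare_j^2=o(m(\vare_j))$. By It\^o's formula, $\int_0^1\cos(2\pi W_t/\vare_i)\,\dd t=O(\vare_i)$ in $L^2$, hence $\EE F(\cU)=E_j+o(m(\vare_j))$. Consequently, for large $j$,
\[
 |\EE F(\cU^n)-\EE F(\cU)|\geq c\,m(\vare).
\]
Thus Theorem \ref{Holder} and Corollary \ref{Chains}(a) are optimal up to logarithms. Theorem \ref{Cont} with $\delta=m(\vare^\theta)$ is optimal up to the factor $\log^3(1/\delta)$ whenever $m(r)\leq Cm(r^2)$ near $0$, for instance if $m(r)$ is a negative power of $\log(1/r)$ there.
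\end{Ex}

\begin{Ex}\label{Degen}
Ellipticity cannot be replaced by weak uniqueness. Let $d=1$, $\gamma=0$ and $\beta(x)=Kx\log(1/x)\mathbf 1_{(0,1)}(x)$. This drift is H\"older of every order below $1$, and the solutions are unique. Put $U_0=0$ and $\cU^n_{k/n}=(\vare/2)^{\exp(-Kk/n)}$ for $k\geq1$. For large $n$, conditions (i)--(iii) hold. But the distance from the solution $\cU=0$ is $(\vare/2)^{\exp(-K)}$, and the exponent is arbitrarily small for large $K$.
\end{Ex}

\section{Diffusion processes with H\"older coefficients}

In this section $m(r)=r^\alpha$ with $\alpha\in(0,1)$, and we may assume that $\vare$ is small. Put $\ell:=\log(1/\vare)$ and $\eta:=\ell^{-3}$. Choose powers of two $\Delta<R<T$ with
\[
 \kappa^2\vare^2\leq\Delta<2\kappa^2\vare^2,\qquad
 \Delta\ell^{16}\leq R<2\Delta\ell^{16},\qquad
 \tfrac12\ell^{-60/\alpha}<T\leq\ell^{-60/\alpha}.
\]
A quantity is \emph{negligible} if it is $O(\vare^k)$ for every $k$, uniformly in the other variables. We write $\mu\sim_D\mu'$ if the laws $\mu,\mu'$ can be coupled within distance $D$ outside an event of negligible probability. By gluing, polynomially many (in $1/\vare$) such relations can be composed, and the distances add. Couplings depending on a parameter will be chosen measurably (see \cite[Corollary 5.22]{VI}).

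We use the following classical facts (see Friedman \cite{FR}). The transition density $p(t,x;u,y)$ is positive and is given by the parametrix series. It is at most $Cr^{-d/2}e^{-c|x-y|^2/r}$ for $r=u-t\leq1$. Further, let $(\partial_t+\cL)w=0$ on the cylinder $\mathcal Q_\rho(t,x):=[t,t+\rho^2]\times\{y:|y-x|\leq\rho\}$, where $\rho\leq1$. Then Schauder's estimate
\begin{equation}\label{Sch}
 \rho|\nabla w|+\rho^2|D^2w|+\rho^{2+\alpha}[D^2w]_\alpha\leq C\sup_{\mathcal Q_\rho}|w|\qquad\text{on }\mathcal Q_{\rho/2}
\end{equation}
holds, where $[\,\cdot\,]_\alpha$ is the parabolic H\"older seminorm.

Let $\varphi_r$ be the density of $N(0,rI)$, and let $\Gamma_r:=\varphi_{(1+\eta)r}$. For $\rho\in[1,2]$ and $k\leq3$,
\begin{equation}\label{poly}
 (1+|x|/\sqrt r)^k\varphi_{\rho r}(x)\leq C\eta^{-k/2}\varphi_{(\rho+\eta/4)r}(x).
\end{equation}
The second part of the next lemma says that the roughness of $p$ in its terminal point lies in a factor which does not depend on the initial point.

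\begin{Lem}\label{Kernel}
Suppose that on $[0,1]\times\RR^d$ the supremum norms and the seminorms $[\,\cdot\,]_\alpha$ of $\beta$ and $a-I$ are at most $s:=\ell^{-25}$. Then, with $r=u-t$, the difference $q:=p(t,x;u,y)-\varphi_r(x-y)$ satisfies
\begin{equation}\label{K1}
 |q|+\sqrt r\,|\nabla_xq|\leq Cs\eta^{-2}\varphi_{(1+\eta/2)r}(x-y).
\end{equation}
If $h\in[\vare^8,\vare]$ and $|y-y'|\leq h$, then there is $\lambda\in[1/2,2]$ such that, for all $x\in\RR^d$ and $r\in[1/2,1]$,
\begin{equation}\label{K2}
 \big|p(1-r,x;1,y')-\lambda p(1-r,x;1,y)-\varphi_r(x-y')+\varphi_r(x-y)\big|\leq\ell^{-4}h\,\Gamma_r(x-y).
\end{equation}
\end{Lem}

\proofstart
Let $\hat p$ be the density of $N(0,ra(u,y))$ at $x-y$, and let $H:=(\partial_t+\cL)\hat p$. The parametrix series is $p=\hat p+\hat p\otimes\sum_{k\geq1}H^{\otimes k}$, where $\otimes$ denotes space-time convolution. It may be differentiated once in $x$ under the integral.

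We have $\hat p\leq C\varphi_{(1+\eta/4)r}$. Writing $\psi:=\varphi_{(1+\eta/2)r}(x-y)$, we get from \eqref{poly}
\begin{gather*}
 |H|\leq Cs\eta^{-3/2}r^{\alpha/2-1}\psi,\qquad \hat p+\sqrt r\,|\nabla_x\hat p|\leq C\eta^{-1/2}\psi,\\
 |\hat p-\varphi_r|+\sqrt r\,|\nabla_x(\hat p-\varphi_r)|\leq Cs\eta^{-3/2}\psi.
\end{gather*}
The kernels $\psi$ form a semigroup and $s\eta^{-3/2}$ is small, so $\sum_kH^{\otimes k}$ obeys the same bound as $H$. This proves \eqref{K1}.

For \eqref{K2}, assume $y=0$ and put $r_0:=h^2/\eta$. Let
\begin{gather*}
 w_r(x):=p(1-r,x;1,y')-\lambda p(1-r,x;1,0),\\
 e_r(x):=w_r(x)-\varphi_r(x-y')+\varphi_r(x),
\end{gather*}
where $\lambda$ is determined by $\int w_1\,\dd x=0$. By \eqref{K1}, $\lambda=1+O(s\eta^{-2})$. For $r\geq r_0/2$ and $|z|\leq h$, completing the square gives $\varphi_{(1+\eta/2)r}(x-z)\leq C\Gamma_r(x)$. Hence, for such $r$,
\begin{equation}\label{K3}
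 |e_r|\leq Cs\eta^{-2}\Gamma_r,\qquad|w_r-e_r|\leq C(r_0/r)^{1/2}\Gamma_r.
\end{equation}
In particular, there is a smallest finite $A$ such that $|e_r|\leq A(r_0/r)^{1/2}\Gamma_r$ for all $r\in[r_0/2,1]$.

We have $\partial_re_r=\frac12\tr D^2e_r+f_r$, where $f_r:=\frac12\tr((a-I)D^2w_r)+\beta\cdot\nabla w_r$. Apply \eqref{Sch} with $\rho=\frac12\sqrt r/(1+|x|/\sqrt r)$. On this cylinder the weight $\Gamma$ is at most $C\Gamma_r(x)$. Thus
\begin{equation}\label{K4}
 |f_r(x)|\leq Cs(A+1)r_0^{1/2}r^{-3/2}(1+|x|^2/r)\Gamma_r(x),\qquad r\in[r_0,1].
\end{equation}
Since $\int e_1\,\dd x=0$, integration of \eqref{K4} yields
\begin{equation}\label{K5}
 \Big|\int e_r\,\dd x\Big|\leq Cs(A+1)(r_0/r)^{1/2},\qquad r\in[r_0,1].
\end{equation}

Put $G_u(z):=(1+|z|^2/u)\Gamma_u(z)$. We need two convolution estimates. The first is that, if $|f|\leq G_u$ and $u\leq r/2$, then
\begin{equation}\label{K6}
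 \Big|\varphi_{r-u}*f-\varphi_r\int f\,\dd z\Big|\leq C\eta^{-3}(u/r)^{1/2}\Gamma_r.
\end{equation}
Indeed, by \eqref{poly}, for $\vt\in[0,1]$,
\[
 |\partial_\vt\varphi_{r-\vt^2u}(x-\vt z)|\,G_u(z)
 \leq C\eta^{-3}(u/r)^{1/2}\varphi_{(1+\eta/4)(r-\vt^2u)}(x-\vt z)\,\varphi_{(1+5\eta/4)u}(z).
\]
The integral in $z$ of the last two factors is a centered Gaussian density of variance $(1+\eta/4)r+\eta\vt^2u\in[r,(1+\eta)r]$, hence it is at most $C\Gamma_r(x)$. Integration in $\vt$ gives \eqref{K6}. The second estimate is
\begin{equation}\label{K7}
 \int_{r/2}^r\varphi_{r-u}*G_u\,\dd u\leq C\eta^{-1}r\,\Gamma_r.
\end{equation}
It holds because the integrand is at most
\[
 C(1+|x|^2/r)\varphi_{r+\eta u}(x)\leq C(1+|x|^2/r)e^{-c\eta(r-u)|x|^2/r^2}\Gamma_r(x).
\]

For $r\geq2r_0$, Duhamel's formula reads
\[
 e_r=\varphi_{r-r_0}*e_{r_0}+\int_{r_0}^{r/2}\varphi_{r-u}*f_u\,\dd u+\int_{r/2}^r\varphi_{r-u}*f_u\,\dd u.
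\]
Apply \eqref{K6} to the first two terms, using \eqref{K3} and \eqref{K4}. Their main parts add up to $\varphi_r\int e_{r/2}\,\dd x$, which is bounded by \eqref{K5}. Apply \eqref{K7} to the third term. Together with \eqref{K3} for $r\leq2r_0$, this gives
\[
 A\leq Cs\eta^{-5}\log(1/r_0)(A+1)\leq C\ell^{-9}(A+1).
\]
Hence $A\leq C\ell^{-9}$, and \eqref{K2} follows from $r_0^{1/2}=h\ell^{3/2}$.
\proofend

\begin{Lem}\label{Transport}
Let $g$ be the density of $N(z_0,I/4)$, and let $B$ be a cube centered at $z_0$ with side between $\ell$ and $C\ell$. Let $b\in\RR^d$ with $|b|\leq\vare$. Let $f,f'$ be probability densities with negligible mass outside $B$. Suppose that on $B$,
\[
 |f-g|\leq e_0g,\qquad|f'-f-g(\cdot-b)+g|\leq e_1g,
\]
where $e_0,e_1\leq1/10$. Then there are $\xi,\xi'$ with densities $f,f'$ such that $|\xi'-\xi-b|\leq C(e_1+e_0|b|)$ outside an event of negligible probability.
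\end{Lem}

\proofstart
Assume $z_0=0$ and $B=[-L,L]^d$. On $B$, subtract from $(f-g)/g$ and $(f'-f-g(\cdot-b)+g)/g$ their $g$-averages over $B$, which are negligible. Call the results $\rho$ and $\chi$, and extend them by zero. Then $|\rho|\leq2e_0$ and $|\chi|\leq2e_1$. The functions
\[
 f_\vt:=g(\cdot-\vt b)+(\rho+\vt\chi)g,\qquad\vt\in[0,1],
\]
are probability densities with $f_\vt\geq g/2$ on $B$. Moreover, $f_0$ and $f_1$ differ negligibly from $f$ and $f'$ in total variation.

Let $\chi_i$ be the $g$-average of $\chi$ over the first $i$ coordinates in $B$, so that $\chi_0=\chi$ and $\chi_d=0$. On $B$, let $-J_i(z)$ be the integral of $(\chi_{i-1}-\chi_i)g$ in the $i$th coordinate from $-L$ to $z_i$. Put $J:=0$ outside $B$. Since $J_i$ vanishes for $z_i=\pm L$, we have $\dv J=-\chi g$ in the sense of distributions. Integrating from the nearer face and using the boundedness of Mills' ratio, we get $|J|\leq Ce_1g$. Therefore
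\[
 \partial_\vt f_\vt+\dv(f_\vt V_\vt)=0,\qquad V_\vt:=\frac{b\,g(\cdot-\vt b)+J}{f_\vt},\qquad |V_\vt-b|\leq C(e_1+e_0|b|).
\]
By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a random integral curve of the bounded field $V$ whose value at time $\vt$ has density $f_\vt$. Its endpoints give the coupling.
\proofend

Fix $t\geq0$ and $\tau\in[\Delta,T]$. For the diffusion started at time $t$ with law $\mu$, let $\pi_{\mu,y}$ be the conditional law of its value at $t+\tau/2$, given the value $y$ at $t+\tau$. We write $\pi_{x,y}$ if $\mu$ is the unit mass at $x$. A pair $(x,y)$ is \emph{regular} if $|x-y|\leq\ell\sqrt\tau$.

Two laws $\mu,\mu'$ \emph{match at $x$} if they have the following two properties, with fixed constants $c,C$. Both give mass at most $Ce^{-cu}$ to $\{z:|z-x|>u\vare\}$ for all $u>0$. Their first and second moments about $x$ differ by at most $C\vare^{2+\alpha}$. Finally, put
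\[
 \omega(\tau):=\ell^3(\vare/\sqrt\tau)^{2+\alpha}.
\]

\begin{Lem}\label{Mid}
Let $D\in[\vare^4,1]$, and let $(x,y)$, $(x',y')$ be regular pairs with $|x-x'|\leq D$ and $|y-y'|\leq D$. Let $\mu,\mu'$ be supported within distance $\ell^{-6}\sqrt\tau$ of $x$.
\begin{enumerate}
 \item[\textup{(a)}] We have $\pi_{x,y}\sim_{(1+1/\ell)D}\pi_{x',y'}$.
 \item[\textup{(b)}] If $x'=x$, then $\pi_{\mu,y}\sim_D\pi_{\mu,y'}$.
 \item[\textup{(c)}] If $\mu,\mu'$ match at $x$ and $\tau\geq R$, then $\pi_{\mu,y}\sim_{C\sqrt\tau\,\omega(\tau)}\pi_{\mu',y}$. Moreover, $\mu P_{t,t+\tau}$ and $\mu'P_{t,t+\tau}$ differ by at most $C\omega(\tau)$ in total variation.
\end{enumerate}
\end{Lem}

\proofstart
The regular pairs form a convex set. For (a) and (b), divide the segment between the two pairs into $N_0:=\lceil\vare^{-3}\rceil$ equal parts. It suffices to treat one part, whose ends we again denote by $(x,y)$ and $(x',y')$, and to prove the assertions with $D/N_0$ in place of $D$.

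Map $[t,t+\tau]$ affinely onto $[0,1]$, and change space by $z\mapsto(\tau a(t,x))^{-1/2}(z-x)$. In the new coordinates $x=0$, $|y|\leq\sqrt\kappa\,\ell$, and
\[
 |x'|,\ |y'-y|\leq h:=\frac{\sqrt\kappa\,D}{N_0\sqrt\tau}\in[\vare^8,\vare].
\]
Compose the new coefficients with the projection onto the ball of radius $\ell^2$. Since $C(\ell^2\sqrt T)^\alpha\leq\ell^{-25}$, Lemma \ref{Kernel} applies to these localized coefficients.

Consider points of norm $O(\ell)$ and time lags $1/2$ and $1$. By the strong Markov property at the exit from the ball and the Gaussian upper bound, localization changes the transition density by $O(e^{-c\ell^4})$. The corresponding Gaussian densities $\varphi$ are at least $e^{-C\ell^2}$, and $\Gamma\leq C\varphi$. Moving an argument by $h$ multiplies $\varphi$ by $1+O(\ell h)$. Hence Lemma \ref{Kernel} gives, for the true density at such points and lags $r$,
\begin{align}
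 p(u,z;u+r,z')&=\varphi_r(z'-z)\big(1+O(\ell^{-4})\big),\label{M1}\\
 \frac{p(0,x';r,z)}{p(0,0;r,z)}&=\frac{\varphi_r(z-x')}{\varphi_r(z)}+O(\ell^{-3}h),\label{M2}\\
 \frac{p(1-r,z;1,y')}{\lambda\,p(1-r,z;1,y)}&=\frac{\varphi_r(y'-z)}{\varphi_r(y-z)}+O(\ell^{-3}h).\label{M3}
\end{align}

(a) The density of $\pi_{x,y}$ is
\[
 f(z)=\frac{p(0,x;\frac12,z)\,p(\frac12,z;1,y)}{p(0,x;1,y)}.
\]
Let $f'$ be the density of $\pi_{x',y'}$, let $g$ be that of $N(y/2,I/4)$, and put $b:=(x'+y'-y)/2$. Let $B$ be a cube centered at $y/2$ whose side is a sufficiently large multiple of $\ell$. The Gaussian upper bound for the numerator and \eqref{M1} for the denominator show that $f$ and $f'$ have negligible mass outside $B$.

The factor $\lambda$ cancels in $f'/f$. So, on $B$,
\[
 f=g\big(1+O(\ell^{-4})\big),\qquad f'/f=g(\cdot-b)/g+O(\ell^{-3}h).
\]
Thus Lemma \ref{Transport} applies with $e_0=C\ell^{-4}$ and $e_1=C\ell^{-3}h$. In the original coordinates, the displacement is the average of $x'-x$ and $y'-y$, up to an error $C\ell^{-3}D/N_0$. This proves (a).

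(b) Replace $p(0,x;r,z)$ by $p_\mu(r,z):=\int p(0,\zeta;r,z)\,\mu(\dd\zeta)$. In the new coordinates, $|\zeta|\leq C\ell^{-6}$ on the support of $\mu$. Integrating \eqref{M1} and \eqref{M3}, we obtain
\[
 p_\mu(r,z)=\varphi_r(z)\big(1+O(\ell^{-4})\big),\qquad
 \frac{p_\mu(1,y')}{\lambda p_\mu(1,y)}=\frac{\varphi_1(y')}{\varphi_1(y)}+O(\ell^{-3}h).
\]
The argument of (a) now applies with $b=(y'-y)/2$.

(c) Let $r\in\{1/2,1\}$ and $|z|=O(\ell)$. Apply \eqref{K1} and \eqref{Sch}, with $\rho=1/\ell$, to the localized density. They show that $\zeta\mapsto p(0,\zeta;r,z)$ has $C^{2+\alpha}$ norm at most $C\ell^3\varphi_r(z)$ on a ball containing both supports. In the new coordinates, the differences of the first two moments of $\mu,\mu'$, and their absolute moments of order $2+\alpha$, are at most $C(\vare/\sqrt\tau)^{2+\alpha}$. Taylor's formula gives
\[
 p_{\mu'}(r,z)=p_\mu(r,z)\big(1+O(\omega(\tau))\big).
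\]
The tails are negligible, so the total variation bound follows. Since $\omega(\tau)\leq\ell^{-13}$, Lemma \ref{Transport} applies with $b=0$ and $e_1=C\omega(\tau)$, and gives the other assertion.
\proofend

\begin{Lem}\label{Future}
Let $\mu,\mu'$ match at $x$. The diffusions $X,X'$ started at time $t$ with these laws can be coupled so that, outside an event of probability at most $C\vare^{2+\alpha}\ell^{K_\alpha}$, for all $r\in\Delta\ZZ\cap[0,1]$,
\[
 |X_{t+r}-X'_{t+r}|\leq\begin{cases}C\vare\ell^9,&r\leq R,\\ C\ell^3\vare^{2+\alpha}r^{-(1+\alpha)/2},&r>R.\end{cases}
\]
\end{Lem}

\proofstart
Take $t=0$ for notational convenience. Conditioning $\mu,\mu'$ on the ball of radius $\vare\ell^2\leq\ell^{-6}\sqrt R$ about $x$ changes the laws and their moments negligibly. So we may assume that they are supported there.

By \eqref{Bern}, outside an event of negligible probability, every increment of $X$ or $X'$ over a grid interval of length $\tau\leq1$ is at most $\frac12\ell\sqrt\tau$. This concerns only the marginal laws. It gives the bound for $r\leq R$, and it makes all pairs below regular.

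We sample the values successively. Each time we couple the two correct conditional laws, arbitrarily if an earlier requirement has failed. First couple $X_T$ and $X'_T$ maximally. By Lemma \ref{Mid}(c), they agree except with probability $C\omega(T)\leq C\vare^{2+\alpha}\ell^{K_\alpha}$. If they agree, let the paths agree after $T$.

Next sample the values at $T/2,T/4,\dots,R$. Put $D_r:=C_1\sqrt r\,\omega(r)$, which lies in $[\vare^4,1]$ for $r\in[R,T]$. Note that $D_{r/2}=2^{(1+\alpha)/2}D_r$. If $|X_r-X'_r|\leq D_r$, then Lemma \ref{Mid}(b) and (c) give
\[
 |X_{r/2}-X'_{r/2}|\leq D_r+C\sqrt r\,\omega(r)\leq D_{r/2},
\]
up to negligible probability, provided that $C_1$ is large.

Finally, bisect each interval $[r,2r]$, $r=R,2R,\dots,T/2$, repeatedly down to mesh $\Delta$, using the Markov property and Lemma \ref{Mid}(a). There are at most $C\ell$ levels of bisection. Hence all distances at grid points of $[r,2r]$ are at most $(1+1/\ell)^{C\ell}D_r\leq CD_r$. Only $O(\vare^{-2})$ events of negligible probability have been discarded. The remaining values are sampled from their conditional laws.
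\proofend

\begin{Pro}\label{ProH}
Every $(\vare,\vare^\alpha)$-solution $Z$ can be coupled with a solution $\cU$ of \eqref{SDE} such that $\cU_0=Z_0$ and
\[
 \PP(\|Z-\cU\|>C\vare^\alpha\ell^3)\leq C\vare^\alpha\ell^{K_\alpha},\qquad
 \EE\|Z-\cU\|\leq C\vare^\alpha\ell^{K_\alpha+2}.
\]
\end{Pro}

\proofstart
Let $N:=1/\Delta$, $t_k:=k\Delta$, $\cG_k:=\sigma(Z_{t_j},Q_{t_j}:j\leq k)$ and $\cG_{-1}:=\cG_0$. Let $\nu_0$ be the unit mass at $Z_0$. For $0\leq k<N$, let $\nu_{k+1}$ be the Gaussian law with
\[
 \text{mean }\ Z_{t_k}+\Delta\beta(t_k,Z_{t_k})\qquad\text{and covariance }\ \Delta a(t_k,Z_{t_k})+Q_{t_k}.
\]
The covariance is nonnegative by the choice of $\Delta$. The term $Q_{t_k}$ supplies the variance which $Z$ has failed to produce so far.

For $1\leq k\leq N$, put
\[
 \mu_k:=\EE(\nu_k\mid\cG_{k-2}),\qquad\mu'_k:=\nu_{k-1}P_{t_{k-1},t_k}.
\]
We check that these laws match. Let $k\geq2$ and $x:=Z_{t_{k-2}}$. Let $\beta_*,a_*$ be the coefficients at $(t_{k-2},x)$, and put $\xi:=Z_{t_{k-1}}-x$. By \eqref{A} and \eqref{Bern},
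\begin{align*}
 \EE(\xi\mid\cG_{k-2})&=\Delta\beta_*+O(\vare^{2+\alpha}),\\
 \EE(\xi\xi^\top+Q_{t_{k-1}}\mid\cG_{k-2})&=\Delta a_*+Q_{t_{k-2}}+O(\vare^{2+\alpha}).
\end{align*}
The same estimates without $Q$ hold for the diffusion. Consequently, up to $O(\vare^{2+\alpha})$, both $\mu_k$ and $\mu'_k$ have first moment $2\Delta\beta_*$ and second moment $2\Delta a_*+Q_{t_{k-2}}$ about $x$. The tail bounds follow from \eqref{Bern}. For $k=1$ we compare one Euler step from $Z_0$ with one step of the diffusion, and the same computation applies.

We now construct paths $X^k=(X^k_{t_j})_{k\leq j\leq N}$ for $k=N,\dots,0$. Given $\cG_{k-1}$, the path $X^k$ will be the diffusion started at $t_k$ with law $\nu_k$. First sample $X^N_1$ from $\nu_N$. Suppose that $X^k$ has been constructed. Given $\cG_{k-2}$, it is the diffusion started with law $\mu_k$. Conditionally on $\cG_{k-2}$ and $X^k$, sample $X^{k-1}$ at the times $t_j\geq t_k$ from the coupling of Lemma \ref{Future} for $\mu_k,\mu'_k$. Then sample $X^{k-1}_{t_{k-1}}$ from its conditional law. This completes the induction step. Complete $X^0$ by diffusion bridges to a process $\cU$.

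Except with probability $CN\vare^{2+\alpha}\ell^{K_\alpha}\leq C\vare^\alpha\ell^{K_\alpha}$, the bounds of Lemma \ref{Future} hold in all $N$ steps. Then, simultaneously for all $j$,
\begin{align*}
 |X^0_{t_j}-X^j_{t_j}|&\leq\sum_{k=1}^j|X^{k-1}_{t_j}-X^k_{t_j}|\\
 &\leq C\frac R\Delta\vare\ell^9+C\ell^3\vare^{2+\alpha}\sum_{i=1}^N(i\Delta)^{-(1+\alpha)/2}\leq C\ell^3\vare^\alpha,
\end{align*}
since $\alpha<1$. Outside an event of negligible probability, all the distances $|X^j_{t_j}-Z_{t_j}|$, and all oscillations of $Z$ and $\cU$ over the intervals $[t_{j-1},t_j]$, are at most $\vare\ell^2$. This proves the first assertion. The second follows, since by \eqref{Bern} the event $\{\|Z-\cU\|>\ell^2\}$ contributes negligibly to the expectation.
\proofend

\section{Diffusion processes with continuous coefficients}

Now $m$ is arbitrary, $\delta\geq m(\vare^\theta)$, and $Z$ is an $(\vare,\delta)$-solution. We may assume that $\delta$ is small, and in this section we put $\ell:=\log(1/\delta)$. Concavity gives $\vare^\theta\leq C\delta$.

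Mollify the coefficients at scale $\vare^\theta$ in space and $\vare^{2\theta}$ in time. This preserves \eqref{A} and changes the coefficients by $O(\delta)$. Both $Z$ and the original diffusion are $(\vare,\delta)$-solutions for the new coefficients, with a larger $\kappa$. By the triangle inequality, it is enough to prove Proposition \ref{ProC} below for the mollified coefficients, and we use these from now on.

Let $(\partial_t+\cL)V=0$ on $\mathcal Q_r$, where $r\leq1$, and let $p<\infty$. The interior $L^p$ estimates for equations with continuous coefficients and the Sobolev embedding (see Lieberman \cite[Chapter VII]{LI}) give
\begin{equation}\label{Lp}
 \sup_{\mathcal Q_{r/2}}|\nabla V|+r^{1/2}[\nabla V]_{1/2;\mathcal Q_{r/2}}+r^{1-\frac{d+2}p}\|D^2V\|_{L^p(\mathcal Q_{r/2})}
 \leq\frac{C_p}r\osc_{\mathcal Q_r}V\leq C'_p\sup_{\mathcal Q_r}|\nabla V|.
\end{equation}
The constants depend only on $p,d,\kappa,m$. To see the last inequality, let $O$ be the largest difference between a value of $V$ on the axis of the cylinder and its value at the final point of the axis. Run the diffusion from the axis until it leaves the cylinder. It reaches the final time with probability at least $c$, so $O\leq r\sup|\nabla V|+(1-c)O$.

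\begin{Lem}\label{Ito}
Let $0\leq s<t\leq1$.
\begin{enumerate}
 \item[\textup{(a)}] If the space-time derivatives of $w$ of orders $1$ to $3$ are bounded by $\Lambda$ on $[s,t]\times\RR^d$, then
 \[
  \Big|\EE\Big(w(t,Z_t)-w(s,Z_s)-\int_s^t\big(\partial_uw+b_u\cdot\nabla w+\tfrac12\tr(v_uD^2w)\big)(u,Z_u)\,\dd u\,\Big|\,\cF_s\Big)\Big|\leq C\Lambda\vare.
 \]
 \item[\textup{(b)}] Suppose that on $[s,t]$ the pair $(b,v)$ takes values in a compact set $\cK$ of pairs of norm at most $C$ with positive definite second entry. Let $f:\RR\times\RR^d\to\RR$ have supremum norm and Lipschitz constant at most $\Lambda$. Then
 \[
  \EE\Big(\int_s^tf(u,Z_u)\,\dd u\,\Big|\,\cF_s\Big)\leq w(s,Z_s)+C\Lambda\vare^{1/3},
 \]
 where $w(u,x):=\sup_Y\EE\int_0^{t-u}f(u+r,x+Y_r)\,\dd r$. The supremum is over It\^o processes $Y$ from $0$ with drift and covariance rate in $\cK$.
\end{enumerate}
\end{Lem}

\proofstart
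(a) Divide $[s,t]$ by points $u_k$ into $O(\vare^{-2})$ intervals of length at most $\vare^2$. By \eqref{Bern} and Taylor's formula, the conditional error on each interval is $O(\Lambda\vare^3)$, apart from the term $-\frac12\tr\big(D^2w(u_k,Z_{u_k})(Q_{u_{k+1}}-Q_{u_k})\big)$. Sum these terms by parts. Since $|Q|\leq\kappa\vare^2$, and each increment of $D^2w(u_k,Z_{u_k})$ has mean size $O(\Lambda\vare)$, their sum has mean size $O(\Lambda\vare)$.

(b) The function $w$ is $C\Lambda$-Lipschitz on $[-1,t]\times\RR^d$. Using a constant pair $(b,v)\in\cK$ for a short time, and nearly optimal processes afterwards, we get
\[
 \partial_uw+b\cdot\nabla w+\tfrac12\tr(vD^2w)\leq-f
\]
in the sense of distributions. Mollify $w$ and $f$ at scale $\vare^{1/3}$ in all variables, averaging over earlier times only. The inequality then holds pointwise for all pairs in $\cK$. Both functions change by $O(\Lambda\vare^{1/3})$, and (a) applies with $C\Lambda\vare^{-2/3}$ in place of $\Lambda$.
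\proofend

The next lemma bounds second derivatives along one process by first derivatives along another.

\begin{Lem}\label{Cacc}
There is $s_0=s_0(d)>0$ with the following property. Let $V$ be a bounded smooth solution of $(\partial_t+\cL)V=0$ on $[0,13]\times\RR^d$, for coefficients satisfying \eqref{A}. Let $Y,Y'$ be It\^o processes from $0$ whose drifts and covariance rates satisfy $|b|\leq s_0$ and $|v-I|\leq s_0$. Then
\[
 \EE\int_8^{11}(|\nabla V|+|D^2V|)(u,Y_u)\,\dd u\leq C\Big(\EE\int_8^{12}|\nabla V(u,Y'_u)|^2\,\dd u\Big)^{1/2}.
\]
\end{Lem}

\proofstart
We first show that there is $K=K(d)$ such that, if $u_0\in[8,12]$ and $r(1+|x_0|)\leq1$, then
\begin{equation}\label{visit}
 \EE\int\mathbf 1_{\mathcal Q_r(u_0,x_0)}(u,Y'_u)\,\dd u\geq cr^Ke^{-|x_0|^2/15}.
\end{equation}
Put $u_1:=u_0+c_0r^2$ with a small $c_0>0$. By Girsanov's theorem, there is a measure $\PP'$ under which $Y'$ has drift $\zeta_u:=(x_0-Y'_u)/(u_1-u)$ on $[0,u_0]$. Under $\PP'$, the process $\zeta$ is a martingale with
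\[
 \EE'|\zeta_u|^2\leq|x_0|^2/u_0^2+2d/(u_1-u).
\]
Hence the relative entropy of $\PP'$ with respect to $\PP$ satisfies $H\leq(1+Cs_0)|x_0|^2/16+C\log(2/r)$. Moreover, the event $S:=\{|Y'_{u_0}-x_0|\leq r/2\}$ has $\PP'(S)\geq0.99$ if $c_0$ is small. For small $s_0$, the entropy inequality gives
\[
 \PP(S)\geq\exp\big(-(H+\log2)/\PP'(S)\big)\geq cr^Ce^{-|x_0|^2/15}.
\]
Given $S$, the process stays within $r$ of $x_0$ for a time $cr^2$ with probability at least $1/2$. All constants here depend only on $d$, and \eqref{visit} follows.

Now put
\[
 A:=\sup_{u\in[8,12],\ x\in\RR^d}(12-u)^{K/4}e^{-|x|^2/24}|\nabla V(u,x)|.
\]
We may assume $A>0$. The gradient is bounded there by \eqref{Lp}, so the supremum is attained at some $(u_0,x_0)$ with $u_0<12$. Let $r_1:=\frac12(12-u_0)^{1/2}/(1+|x_0|)$. On $\mathcal Q_{r_1}(u_0,x_0)$ we have $|\nabla V|\leq C|\nabla V(u_0,x_0)|$. The H\"older bound in \eqref{Lp} then gives $|\nabla V|\geq\frac12|\nabla V(u_0,x_0)|$ on $\mathcal Q_{cr_1}(u_0,x_0)$. By \eqref{visit},
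\[
 \EE\int_8^{12}|\nabla V(u,Y'_u)|^2\,\dd u\geq cA^2(1+|x_0|)^{-K}e^{|x_0|^2/12-|x_0|^2/15}\geq cA^2.
\]

On the other hand, \eqref{Lp} shows that $f:=e^{-|x|^2/23}(|\nabla V|+|D^2V|)$ has norm at most $C_pA$ in $L^p([8,11]\times\RR^d)$, for every finite $p$. Krylov's estimate \cite[Chapter 2]{KR} states that $\EE\int_0^{11}|g(u,Y_u)|\,\dd u\leq C\|g\|_{L^{d+1}}$. With $g=f^{100}\mathbf 1_{[8,11]}$, it yields $\EE\int_8^{11}f(u,Y_u)^{100}\,\dd u\leq CA^{100}$. Further, $\EE\exp(\frac{100}{99}|Y_u|^2/23)\leq C$ for $u\leq11$ and small $s_0$. Indeed, the martingale part of $Y_u$ is sub-Gaussian with variance parameter $11(1+s_0)$, and the drift is bounded. By H\"older's inequality, the left-hand side of the assertion is at most $CA$.
\proofend

\begin{Lem}\label{Block}
Let $\tau\in[\delta^2,\ell^{-2}]$ and $t+\tau\leq1$. Let $f$ be a function, possibly depending on $\cF_t$, with $|f|\leq G\leq1$ and Lipschitz constant at most $\delta^{-2}$. Then $\xi:=f(Z_{t+\tau})-P_{t,t+\tau}f(Z_t)$ satisfies
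\[
 |\EE(\xi\mid\cF_t)|\leq C\delta\sqrt\ell\;\EE(\xi^2\mid\cF_t)^{1/2}+C\delta^2\ell G+C\delta^4.
\]
\end{Lem}

\proofstart
We work conditionally on $\cF_t$. After an affine change of variables, which affects only the constants, we have $t=0$, $Z_0=0$ and $a(0,0)=I$.

Compose the coefficients with a smooth map which is the identity on a small fixed ball about $0$ and takes values in the doubled ball. After $Z$ leaves the small ball, continue it as a solution of the modified equation. By \eqref{Bern}, these modifications change $\EE\xi$ and $\EE\xi^2$ by $O(\delta^8)$. If the ball is small enough, we now have $|v-I|\leq s_0$.

Let $V(u,x):=P_{u,\tau}f(x)$ and $h:=\delta^{20}$. We have $|V(u,x)-f(x)|\leq C\delta^{-2}\sqrt{\tau-u}$, and hence $|\nabla V|\leq C\delta^{-2}$ by \eqref{Lp}. Therefore the increments of $V(u,Z_u)$ over $[0,h]$ and $[\tau-h,\tau]$ are $O(\delta^8)$ in $L^2$.

For $u\leq\tau-h/2$, interior Schauder estimates on cylinders of radius $c\vare^{10\theta}$ bound the space-time derivatives of $V$ up to order $3$ by $C\vare^{-60\theta}$. So in every application of Lemma \ref{Ito} below we have $\Lambda\leq C\vare^{-100\theta}$, and the error is $O(\delta^{20})$. Put
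\[
 \cD:=\delta\,\EE\int_h^{\tau-h}(|\nabla V|+|D^2V|)(u,Z_u)\,\dd u,\qquad
 \cE:=\EE\int_h^{\tau-h}|\nabla V(u,Z_u)|^2\,\dd u.
\]
Lemma \ref{Ito}(a), applied to $V$ and to $(V-V(0,0))^2$, gives
\begin{equation}\label{energy}
 |\EE\xi|\leq C\cD+C\delta^8,\qquad c\,\cE\leq\EE\xi^2+CG\cD+C\delta^8.
\end{equation}

Cover $[h,\tau-h]$ by $O(\ell)$ intervals $J=[u+9\rho^2,u+10\rho^2]$ with $\rho^2\geq ch$. Choose them so that the intervals $J^*=[u,u+13\rho^2]$ lie in $[h/2,\tau-h/2]$ and have bounded overlap. This is achieved by taking $\rho^2$ to be a small multiple of the distance from $\{0,\tau\}$.

On $J^*$, apply Lemma \ref{Ito}(b) with $\cK=\{|b|\leq C,\ |v-I|\leq s_0\}$ to the functions $\chi_1(|\nabla V|+|D^2V|)$ and $-\chi_2|\nabla V|^2$. Here $\chi_1,\chi_2$ are Lipschitz cut-offs in time. In the units in which $J^*$ is $[0,13]$, they satisfy
\[
 \mathbf 1_{[9,10]}\leq\chi_1\leq\mathbf 1_{[8,11]},\qquad \mathbf 1_{[8,12]}\leq\chi_2\leq\mathbf 1_{[7,13]}.
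\]
After parabolic rescaling about $(u,Z_u)$, the drifts are at most $C\rho\leq s_0$, and Lemma \ref{Cacc} compares the resulting supremum and infimum. The time integrals of $|D^2V|$ and $|\nabla V|^2$ are invariant under this rescaling, and that of $|\nabla V|$ can only increase. With Jensen's inequality, we obtain
\[
 \EE\int_J(|\nabla V|+|D^2V|)(r,Z_r)\,\dd r\leq C\Big(\EE\int_{J^*}|\nabla V(r,Z_r)|^2\,\dd r+\delta^{20}\Big)^{1/2}.
\]
The parts of the intervals $J^*$ outside $[h,\tau-h]$ contribute $O(h\delta^{-4})$ to the integrals on the right. Summing by the Cauchy--Schwarz inequality and using \eqref{energy}, we get
\[
 \cD\leq C\delta\sqrt\ell\,(\cE+\delta^8)^{1/2}\leq C\delta\sqrt\ell\,\big(\EE\xi^2+G\cD+\delta^8\big)^{1/2}.
\]
Solving for $\cD$ and using \eqref{energy} again proves the lemma.
\proofend

\begin{Pro}\label{ProC}
Let $\delta\geq m(\vare^\theta)$, let $Z$ be an $(\vare,\delta)$-solution, and let $\cU$ solve \eqref{SDE} with the same initial law. Then $|\EE F(Z)-\EE F(\cU)|\leq C\delta\ell^3$ for every test functional $F$.
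\end{Pro}

\proofstart
Let $N$ be an integer in $[\ell^2,\delta^{-2}]$. Let $\Phi$ be a function of the values of the path at the times $i/N$, which is $2$-Lipschitz in the maximum norm and satisfies $|\Phi|\leq G\leq1$. We claim that
\begin{equation}\label{level}
 |\EE\Phi(Z)-\EE\Phi(\cU)|\leq CG\delta\ell\sqrt N+C\delta^2.
\end{equation}
Let $\Phi_i(x_0,\dots,x_i)$ be the expectation of $\Phi$ when the later values are those of the diffusion from $(i/N,x_i)$. By \eqref{Lp}, it is Lipschitz in $x_i$ with constant $2+C\sqrt N\leq\delta^{-2}$. Put
\[
 V_i:=\Phi_i(Z_0,\dots,Z_{i/N}),\qquad\xi_i:=V_{i+1}-V_i,\qquad S:=\sum_{i=0}^{N-1}\EE|\EE(\xi_i\mid\cF_{i/N})|.
\]
The left-hand side of \eqref{level} is at most $S$. Summing $V_{i+1}^2-V_i^2=\xi_i^2+2V_i\xi_i$ gives $\sum_i\EE\xi_i^2\leq G^2+2GS$. Lemma \ref{Block} and the Cauchy--Schwarz inequality yield
\[
 S\leq C\delta\sqrt{\ell N}\,(G^2+2GS)^{1/2}+C\delta^2\ell NG+CN\delta^4.
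\]
Since $\delta\sqrt N\leq1$, this implies \eqref{level}.

Let $2^{j_0}$ and $2^{j_1}$ be the smallest and largest powers of two in $[\ell^2,\delta^{-2}]$. Let $F_j(z)$ be the value of $F$ at the step function $t\mapsto z_{\lfloor2^jt\rfloor/2^j}$. Then
\[
 F=F_{j_0}+\sum_{j=j_0+1}^{j_1}(F_j-F_{j-1})+(F-F_{j_1}).
\]
By \eqref{Bern}, except with probability $\delta^2$, the oscillation of $Z$ over every dyadic interval of length $2^{-j}$, $j_0\leq j\leq j_1$, is at most $\ell2^{-j/2}$. The same holds for $\cU$. So the last term contributes $O(\delta\ell)$, and we may truncate each $F_j-F_{j-1}$ at $\pm\ell2^{-j/2}$ with a total error $O(\delta^2\ell)$.

By \eqref{level} with $N=2^j$ and $G=\ell2^{-j/2}$, each truncated difference contributes $O(\delta\ell^2)$. So does $F_{j_0}$, with $G=1$ and $N\leq2\ell^2$. There are $O(\ell)$ terms, and the assertion follows.
\proofend

\end{document}
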